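# Accuracy Limits of Active-Passive Multiagent Systems Whose Agents Cannot Hear Themselves

Claude

*Autonomous unpublished manuscript*

*Abstract*— In an active-passive multiagent system, all agents track the average of inputs that only a changing subset of them can sense. This paper asks how accurately this can be done when the agents exchange only their scalar states, and each transmitted state carries an unknown offset that the neighbors receive but the sender does not. We consider connected undirected graphs, signals of bounded rate, offsets bounded by $\bar\Delta>0$, and inputs bounded by $\bar c\ge2\bar\Delta$. We optimize over finite-dimensional, time-invariant distributed controllers that keep the closed loop ultimately bounded from every initial condition. They may be nonlinear or adaptive and may depend on the graph. If every nonempty independent set of agents has more neighbors than members, the infimum of the worst-case ultimate error is exactly $\bar\Delta$. On every other graph it is $\sqrt{\bar c\bar\Delta}$, up to graph-dependent constant factors. Linear controllers with one integrator per agent give the upper bounds. We also determine the effect of link-dependent offsets and which agents must hear their own transmissions to restore the error $\bar\Delta$. The lower bounds need time invariance, since a common clock removes them.

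## I. Introduction

Dynamic consensus filters let a network track the average of locally measured signals [1], [2]. Active-passive multiagent systems extend them to networks in which only some agents are subject to inputs [3]. The filters of [4] allow the active and passive roles to change and require each agent to transmit only its state. They drive the agents to a neighborhood of the average that the user can shrink by tuning.

Arabi, Panagou, and Yucelen [5] add an unknown offset to each agent's state measurement and compensate for it adaptively. In their architecture, each agent measures the same corrupted signal that its neighbors use, and neighbors also exchange estimates of their states and offsets without error. Both features can be lost when the uncertainty arises in the exchange itself. An agent with a miscalibrated transmitter, or a misplaced marker by which others locate it, does not observe what its neighbors observe. This raises a question: *if only the states are exchanged and the agents cannot hear themselves, how small can the neighborhood of the average be made?*

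Earlier work addresses related questions. The closest graph condition is due to Shi et al. [6]. They show that arbitrary constant biases in relative measurements, one per sensor, are identifiable exactly on non-bipartite graphs, and they estimate the biases over an error-free communication network. The effects of offsets and of transmission-only perturbations on given consensus laws are studied in [7] and [8]. The tension among sending one variable, tolerating arbitrary initialization, and internal stability is known for particular linear estimators [9]. Lower bounds for classes of averaging algorithms exist for convergence time [10] and for open networks [11]. We know of no earlier characterization of the best accuracy under uncertain state exchange.

In this paper, we give such a characterization for finite-dimensional, time-invariant controllers with a global ultimate bound. Let the inputs be bounded by $\bar c$, the sender offsets by $\bar\Delta$, and any further link-dependent offsets by $\bar\xi$. Assume bounded rates and $\bar c\ge2(\bar\Delta+\bar\xi)>0$. Up to graph-dependent constants, the optimal ultimate error is

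$$
E^*\asymp\begin{cases}\bar\Delta+\sqrt{\bar c\,\bar\xi},&\text{if every nonempty independent set has more neighbors than members},\\ \sqrt{\bar c\,(\bar\Delta+\bar\xi)},&\text{otherwise}.\end{cases}
$$

In the first case, $E^*=\bar\Delta$ exactly when $\bar\xi=0$. Odd rings fall in the first case. Bipartite graphs and graphs with a leaf fall in the second, so the condition differs from that of [6].

Our controller lets each agent use a matched neighbor's transmission in place of its own, and it is stabilized with the theorem of Fisher and Fuller [12], [13]. Our lower bounds splice different equilibria into an inaccurate one, an idea familiar from mechanism design [14] and silent self-stabilization [15]. We find the equilibria to be spliced with a fixed-point theorem and the coloring argument behind Lebesgue's covering theorem and the Hex theorem [16].

## II. Mathematical Preliminaries

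We write $\mathbf 1$ for a vector of ones, $\mathrm I$ for an identity matrix, $\|\cdot\|$ for the Euclidean norm, and $\mathrm{sat}_b$ for the projection of $\mathbb R$ onto $[-b,b]$.

Throughout, $\mathfrak G$ is a connected undirected graph on $\mathcal V=\{1,\dots,N\}$, $N\ge2$, with adjacency matrix $\mathcal A$, Laplacian $\mathcal L$, and neighbor sets $\mathcal N_i$. A set of nodes is *independent* if no two of them are adjacent. We allow a set $\mathcal R\subseteq\mathcal V$ of *monitored* agents that do hear their own transmissions. The formula in the introduction is the case $\mathcal R=\emptyset$. Agent $i$ hears the set

$$
\mathcal H_i\triangleq\mathcal N_i\cup\{i\}\ \text{ if } i\in\mathcal R,\qquad \mathcal H_i\triangleq\mathcal N_i\ \text{ otherwise}.
$$

Let $\mathcal N(S)\triangleq\bigcup_{i\in S}\mathcal N_i$ and $\mathcal H(S)\triangleq\bigcup_{i\in S}\mathcal H_i$. The symbol $\kappa$ denotes positive constants that depend only on $(\mathfrak G,\mathcal R)$ and may change between occurrences.

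**Definition 1.** *A bottleneck is a nonempty independent set $S\subseteq\mathcal V\setminus\mathcal R$ with $|\mathcal N(S)|\le|S|$.*

A smallest bottleneck satisfies $|\mathcal N(S)|=|S|$, since otherwise a node could be deleted from it. For $\mathcal R=\emptyset$, graphs without bottlenecks are known as 2-bicritical [17]. The next lemma uses the standard structure of fully indecomposable matrices [18].

**Lemma 1.** *Suppose that there is no bottleneck. Then $|\mathcal H(S)|>|S|$ for every nonempty proper subset $S$ of $\mathcal V$. Moreover, there are a permutation $\pi$ with $\pi(i)\in\mathcal H_i$ and a matrix $M\in\mathbb R^{N\times N}$ such that*

$$
M_{ij}=0\ \text{ for } j\notin\mathcal H_i,\qquad \mathbf 1^{\mathrm T}M=0,\qquad \ker M=\operatorname{span}\mathbf 1. \tag{1}
$$

*Proof.* Suppose that a nonempty proper $S$ has $|\mathcal H(S)|\le|S|$, and let $S'=S\setminus\mathcal H(S)$. If $S'$ were empty, then $\mathcal H(S)=S$, contradicting connectedness. The set $S'$ is independent and unmonitored, and $\mathcal N(S')\subseteq\mathcal H(S)\setminus S$. Since $|\mathcal H(S)\setminus S|\le|S'|$, it is a bottleneck, a contradiction.

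As also $\mathcal H(\mathcal V)=\mathcal V$, Hall's theorem provides $\pi$. Draw an arc $i\to l$, $l\ne i$, whenever $\pi(l)\in\mathcal H_i$. A nonempty proper set $S$ with no outgoing arc would have $\mathcal H(S)=\pi(S)$, so this digraph is strongly connected. Choose a directed cycle through each arc, and let $m_{il}>0$ count the chosen cycles containing $i\to l$. Define

$$
(Mx)_i\triangleq\sum_{l:\,i\to l}m_{il}\big(x_{\pi(i)}-x_{\pi(l)}\big).
$$

The incoming and outgoing weights agree at each node, so $\mathbf 1^{\mathrm T}M=0$. If $Mx=0$, the set of indices $i$ that maximize $x_{\pi(i)}$ has no outgoing arc, so $x$ is constant. ∎

**Lemma 2** ([12], [13]). *If all leading principal minors of a real square matrix $T$ are nonzero, there is a real diagonal matrix $\Gamma$ such that all eigenvalues of $\Gamma T$ are real and positive.*

**Lemma 3** ([19, Theorem 6]). *Let $S_0\subset S_1\subset S_2$ be nonempty convex subsets of $\mathbb R^n$, with $S_0,S_2$ compact and $S_1$ open relative to $S_2$. Let $f:S_2\to\mathbb R^n$ be continuous. Suppose that, for some integer $m\ge1$, $f^j(S_1)\subseteq S_2$ for $1\le j<m$ and $f^j(S_1)\subseteq S_0$ for $m\le j<2m$. Then $f$ has a fixed point in $S_0$.*

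Call a set-valued map on a nonempty closed convex set $X$ *regular* if it is upper semicontinuous and its values are compact, convex, and meet the tangent cone of $X$. The associated differential inclusion has a local solution in $X$ from every point of $X$, by the viability theorem [20, Ch. 4]. It is classical that dissipative systems have equilibria. We include a proof for this setting.

**Lemma 4.** *Let $F$ be regular on $X$. Suppose that, for some $r$, every maximal solution of $\dot z\in F(z)$ in $X$ exists on $[0,\infty)$ and satisfies $\limsup_{t\to\infty}\|z(t)\|<r$. Then $0\in F(z)$ for some $z\in X$.*

*Proof.* Fix $\eta>0$. For each $z_0\in X$, tangency gives $z_1\in X$ and $h>0$ such that $(z_1-z)/h$ is within $\eta$ of $F(z_0)$ for all $z$ near $z_0$. Combine these fields with a locally finite Lipschitz partition of unity. This gives a locally Lipschitz field $f_\eta$, tangent to $X$, with $f_\eta(z)$ within $\eta$ of the convex hull of $F(\{z'\in X:\|z'-z\|\le\eta\})$.

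Take any sequence of solutions of $\dot z=f_\eta(z)$ with $\eta\to0$ and bounded initial states. By the Arzelà–Ascoli theorem and the convergence theorem for inclusions [20, Sec. 1.4], a subsequence converges to a solution of $\dot z\in F(z)$. The limit cannot escape in finite time, so the convergence is uniform on every compact interval.

Let $X_R\triangleq\{z\in X:\|z\|\le R\}$. For each $R\ge r$ there is an integer $n(R)\ge R$ with the following property. If $\eta\le1/n(R)$, every solution of $\dot z=f_\eta(z)$ from $X_R$ visits $X_r$ at a time in $[1,n(R)]$ and stays in $X_{n(R)}$ until then. Indeed, a sequence of counterexamples would have a limit solution, and that solution satisfies $\|z(t)\|<r$ at some $t\ge1$.

Put $r_0=n(r)$ and $r_2=n(r_0+1)$, and let $\eta$ be small. By iteration, solutions from $X_r$ remain in $X_{r_0}$ forever. Solutions from $X_{r_0+1}$ therefore remain in $X_{r_2}$ and lie in $X_{r_0}$ for $t\ge r_2$. Solutions from $X_{r_2}$ exist on $[0,1]$. Apply Lemma 3 to the time-$\tau$ map, $0<\tau\le1$, with

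$$
S_0=X_{r_0},\qquad S_1=\{z\in X:\|z\|<r_0+1\},\qquad S_2=X_{r_2}.
$$

It gives a $\tau$-periodic solution starting in $X_{r_0}$. Letting $\tau\to0$ gives a zero of $f_\eta$ in $X_{r_0}$. Letting $\eta\to0$, upper semicontinuity and convexity give a zero of $F$. ∎

## III. Overview of Active-Passive Multiagent Systems with Uncertain State Exchange

As in [5], the agents satisfy

$$
\dot x_i(t)=ax_i(t)+u_i(t),\qquad x_i(t)\in\mathbb R, \tag{2}
$$

where $a\in\mathbb R$ is known. Agent $i$ senses an input $c_i(t)$ with weight $k_i(t)\ge0$. It is active when $k_i(t)>0$ and passive otherwise. All agents should track

$$
\epsilon(t)\triangleq\frac{\sum_ik_i(t)c_i(t)}{\sum_ik_i(t)}. \tag{3}
$$

Agent $i$ knows $x_i$, $k_i$, and $c_i$. Its only other information is the vector $y_i$ of received signals

$$
y_{ij}(t)=x_j(t)+\Delta_j(t)+\xi_{ij}(t),\qquad j\in\mathcal H_i, \tag{4}
$$

where $\Delta_j$ is the offset of sender $j$ and $\xi_{ij}$ is a link offset.

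**Assumption 1.** *Every component of $w\triangleq(k,c,\Delta,\xi)$ is Lipschitz in time with constant $\nu>0$, and $w(t)$ belongs to the compact convex set $W$ defined by*

$$
0\le k_i\le1,\qquad\textstyle\sum_ik_i\ge1,\qquad|c_i|\le\bar c,\qquad|\Delta_j|\le\bar\Delta,\qquad|\xi_{ij}|\le\bar\xi.
$$

*The total uncertainty $U\triangleq\bar\Delta+\bar\xi$ satisfies $0<2U\le\bar c$.*

It follows that $|\epsilon|\le\bar c$ and $|\dot\epsilon|\le\nu(1+2N\bar c)$ almost everywhere.

**Remark 1.** Consider the nominal filter recalled in [5, Sec. III], with $ax_i$ canceled and the signals (4) in place of the neighbors' states:

$$
\begin{aligned}
u_i&=-ax_i-\alpha_0\Big[\sum_{j\in\mathcal N_i}(x_i-y_{ij})+\beta_0x_i+k_i(x_i-c_i)\Big]+p_i,\\
\dot p_i&=-\gamma_0\Big[\sum_{j\in\mathcal N_i}(x_i-y_{ij})+\sigma_0p_i\Big].
\end{aligned}
$$

For constant signals and $\xi=0$, summing its equilibrium equations gives

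$$
\sum_ik_i(x_i-c_i)+\beta_0\sum_ix_i=\Big(1+\frac1{\alpha_0\sigma_0}\Big)\sum_j|\mathcal N_j|\Delta_j. \tag{5}
$$

Decreasing $\alpha_0\sigma_0$ strengthens the coupling between the agents, but it also amplifies the offsets. We determine when another controller can avoid this tradeoff.

**Definition 2.** *A controller is admissible if the following two conditions hold.*

*(a) Agent $i$ has a closed-loop state $\zeta_i=(x_i,p_i)\in\mathbb R\times\Omega_i$, where $\Omega_i$ is a nonempty closed convex subset of a Euclidean space, and*

$$
\dot\zeta_i\in F_i(\zeta_i,y_i,k_i,c_i). \tag{6}
$$

*Here $F_i$ is jointly upper semicontinuous and is regular in $\zeta_i$.*

*(b) There is an $r$ such that, for every signal satisfying Assumption 1, every maximal solution exists on $[0,\infty)$ and satisfies $\limsup_{t\to\infty}\|\zeta(t)\|<r$.*

*The accuracy of a controller is the supremum of $\limsup_{t\to\infty}\max_i|x_i(t)-\epsilon(t)|$ over these signals and solutions. The infimum of the accuracy over admissible controllers is denoted by $E^*$.*

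Condition (a) covers continuous nonlinear laws, projection-based adaptation, and sliding-mode laws regularized agent by agent. The maps $F_i$ may differ between agents and may depend on the whole graph and on all the bounds. The architecture of [5] is outside this class because it exchanges additional error-free signals.

## IV. Active-Passive Control Architecture and Its Optimality

Suppose first that there is no bottleneck, and take $\pi$ and $M$ from Lemma 1. We propose the controller

$$
u_i=-ax_i-\gamma\Gamma_i\Big[\beta x_i+\sum_{j\in\mathcal H_i}M_{ij}y_{ij}+p_i\Big], \tag{7}
$$

$$
\dot p_i=\gamma\sigma\Big[\sum_{j\in\mathcal H_i}M_{ij}y_{ij}+\mu k_i\big(y_{i\pi(i)}-c_i\big)\Big], \tag{8}
$$

where $\beta,\gamma,\sigma>0$, $0<\mu\le1$, and $\Gamma_i\in\mathbb R$. The agent's private reading of $x_i$ appears only in (7), where it serves to stabilize the loop. It does not enter the integrator, which determines the steady state.

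Let $\Gamma=\operatorname{diag}(\Gamma_i)$ and $K=\operatorname{diag}(k_i)$, and define $P$ by $(Px)_i=x_{\pi(i)}$. Introduce the errors

$$
\delta\triangleq x+\Delta-\epsilon\mathbf 1,\qquad q\triangleq p+\beta(\epsilon\mathbf 1-\Delta),\qquad e\triangleq(\delta,q).
$$

Since $\beta x+p=\beta\delta+q$ and $M(x+\Delta)=M\delta$, the closed-loop error dynamics are

$$
\gamma^{-1}\dot e=\big(A_0+\mu A_1(t)\big)e+\mu\psi_1(t)+\psi_2(t), \tag{9}
$$

$$
A_0\triangleq\begin{bmatrix}-\Gamma(M+\beta\mathrm I)&-\Gamma\\ \sigma M&0\end{bmatrix},\quad
A_1\triangleq\begin{bmatrix}0&0\\ \sigma KP&0\end{bmatrix},\quad
\psi_1\triangleq\begin{bmatrix}0\\ \sigma K(\epsilon\mathbf 1-c)\end{bmatrix}.
$$

The term $\psi_2$ is linear in $\xi$ and in $\gamma^{-1}(\dot\Delta-\dot\epsilon\mathbf 1)$, with bounded coefficients. Once $\beta$, $\Gamma$, and $\sigma$ are fixed in terms of $(\mathfrak G,\mathcal R)$, we have

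$$
\|\psi_1\|\le\kappa\bar c,\qquad\|\psi_2\|\le\kappa\rho,\qquad\rho\triangleq\bar\xi+\nu(1+\bar c)/\gamma. \tag{10}
$$

**Theorem 1.** *Consider the system (2)–(4) under Assumption 1, and suppose that there is no bottleneck. There are $\beta,\Gamma,\sigma$ and $\mu_0\in(0,1]$, depending only on $(\mathfrak G,\mathcal R)$, such that for all $0<\mu\le\mu_0$ and $\gamma>0$ the controller (7), (8) is admissible and*

$$
\limsup_{t\to\infty}\max_i|x_i+\Delta_i-\epsilon|\le\kappa\Big(\mu\bar c+\frac{\bar\xi}{\mu}+\frac{\nu(1+\bar c)}{\gamma\mu}\Big). \tag{11}
$$

*The rate bound on $\xi$ is not needed.*

*Proof.* Choose $\beta>0$ smaller than the modulus of every nonzero eigenvalue of $M$, and such that all leading principal minors of $M+\beta\mathrm I$ are nonzero. These minors are monic polynomials in $\beta$, so such a choice exists. Choose $\Gamma$ by Lemma 2 with $T=M+\beta\mathrm I$. The characteristic polynomial of $A_0$ is

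$$
\chi_\sigma(\lambda)=\det\big(\lambda^2\mathrm I+\lambda\Gamma(M+\beta\mathrm I)+\sigma\Gamma M\big).
$$

As $\sigma\to0$, $N$ roots tend to the negative eigenvalues of $-\Gamma(M+\beta\mathrm I)$. Moreover,

$$
\sigma^{-N}\chi_\sigma(\sigma\lambda)\to\det\Gamma\,\det\big(\lambda(M+\beta\mathrm I)+M\big).
$$

The other $N$ roots are therefore $\sigma\big(-m/(m+\beta)+o(1)\big)$, where $m$ ranges over the eigenvalues of $M$. For $m\ne0$, the real part of $m/(m+\beta)$ has the sign of $|m|^2+\beta\operatorname{Re}m>0$. The eigenvalue $m=0$ is algebraically simple, because (1) shows that $\mathbf 1$ is not in the range of $M$. Hence we can fix $\sigma$ so that $2N-1$ eigenvalues of $A_0$ have negative real parts. The remaining one is zero, with right and left eigenvectors

$$
v=(\mathbf 1,-\beta\mathbf 1),\qquad \ell=-(\beta N)^{-1}(0,\mathbf 1),\qquad \ell^{\mathrm T}v=1.
$$

By Assumption 1 and (3),

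$$
\ell^{\mathrm T}A_1v=-\frac{\sigma}{\beta N}\sum_ik_i\le-\kappa_0,\qquad \ell^{\mathrm T}\psi_1=0,\qquad \kappa_0\triangleq\frac{\sigma}{\beta N}. \tag{12}
$$

Write $e=\alpha v+z$ with $\alpha=\ell^{\mathrm T}e$. The restriction of $A_0$ to $\ker\ell^{\mathrm T}$ is Hurwitz, so this subspace has an inner product with $\langle z,A_0z\rangle_*\le-\kappa_1\|z\|_*^2$ for some $\kappa_1>0$. From (9), (10), and (12), there is a $\kappa_2>0$ such that, almost everywhere,

$$
\gamma^{-1}\tfrac{\mathrm d}{\mathrm dt}|\alpha|\le-\mu\kappa_0|\alpha|+\kappa_2\big(\mu\|z\|_*+\rho\big), \tag{13}
$$

$$
\gamma^{-1}\tfrac{\mathrm d}{\mathrm dt}\|z\|_*\le-\kappa_1\|z\|_*+\kappa_2\big(\mu|\alpha|+\mu\|z\|_*+\mu\bar c+\rho\big). \tag{14}
$$

Consider $V=|\alpha|+\mu\kappa_3\|z\|_*$ with $\kappa_3=2\kappa_2/\kappa_1$. For sufficiently small $\mu_0$,

$$
\begin{aligned}
\gamma^{-1}\dot V&\le-\mu(\kappa_0-\mu\kappa_2\kappa_3)|\alpha|-\mu\kappa_2(1-\mu\kappa_3)\|z\|_*+\kappa(\mu^2\bar c+\rho)\\
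&\le-\tfrac12\mu\kappa_0V+\kappa(\mu^2\bar c+\rho).
\end{aligned}
$$

Thus $\limsup|\alpha|\le\kappa(\mu\bar c+\rho/\mu)$. If also $\mu_0\kappa_2\le\kappa_1/2$, then (14) gives a bound of the same form for $\|z\|_*$, and hence for $\|e\|$. This proves (11). Since $\epsilon$ and $\Delta$ are bounded, it also proves admissibility. ∎

**Remark 2.** Exact knowledge of $x_i$ is not needed in (7). Suppose that it is replaced by $x_i+o_i$, where $o_i$ is $\nu$-Lipschitz with a given amplitude bound. Adding $(\beta\mathrm I+a\gamma^{-1}\Gamma^{-1})o$ to $q$ restores (9) and (10) for $\gamma\ge1$, with $\kappa$ depending also on $a$. The measurement model of [5] is the case $\mathcal R=\mathcal V$, $\bar\xi=0$, $o=\Delta$.

We now turn to lower bounds. Fix an admissible controller with finite accuracy $E$. A *rest point* is a pair $(\zeta,w)$, with $w\in W$, such that $0\in F_i(\zeta_i,y_i,k_i,c_i)$ for every $i$. It is a constant solution for a constant signal. Consequently, the rest points form a compact set, and each of them satisfies

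$$
|x_i-\epsilon|\le E,\qquad i\in\mathcal V. \tag{15}
$$

The next lemma lets us prescribe the signals as continuous functions of the rest point that they produce.

**Lemma 5.** *For every continuous map $g(\zeta,w)$ with values in $W$, there is a rest point with $w=g(\zeta,w)$.*

*Proof.* Augment (6) with $\dot w=(\nu/\operatorname{diam}W)\,(g(\zeta,w)-w)$ on $W$. The augmented map is regular, and along each of its solutions $w$ satisfies Assumption 1.

Suppose that a maximal solution ends at a finite time. Extend $w$ beyond that time by its limit. Condition (b) then shows that $\zeta$ also has a limit there, so the augmented solution can be continued, a contradiction. Condition (b) also supplies a common ultimate bound. Lemma 4 therefore applies. ∎

**Theorem 2.** *Consider the system (2)–(4) under Assumption 1. The accuracy $E$ of every admissible controller satisfies:*

*(i) $E\ge U$;*

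*(ii) $E\ge\sqrt{\bar cU/(20s)}$, if there is a bottleneck and the smallest one has $s$ nodes;*

*(iii) $E\ge\frac1{15}\sqrt{\bar c\,\bar\xi}$.*

*Proof.* Any offset $d_j\in[-U,U]$ can be added to all received copies of $x_j$, by taking $\Delta_j=\bar\Delta d_j/U$ and $\xi_{ij}=\bar\xi d_j/U$. Below, active agents have weight one and passive agents have input zero.

*Part (i).* Suppose that $E<U$. Fix $i$, and activate only agent $i$ and one other agent, with inputs $\bar c$ and $-\bar c$, respectively. Lemma 5 gives a rest point with $d_j=\mathrm{sat}_U(-x_j)$ for all $j$. Here $\epsilon=0$, so (15) gives $|x_j|<U$, and every received signal is zero. Thus each agent $i$ has a state $\zeta_i$ with

$$
0\in F_i(\zeta_i,0,1,\bar c),\qquad |x_i|\le E.
$$

Put all agents in these states, make all of them active with input $\bar c$, and set $d_i=-x_i$. This is a rest point with $\epsilon=\bar c$. Hence $\bar c\le2E<2U$, contradicting Assumption 1.

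For the remaining parts, let $b=\bar c/4$. If $E\ge b$, then $E^2\ge\bar cU/8$ and both claims hold. We therefore assume $E<b$.

*Part (ii).* Label a smallest bottleneck $S=\{1,\dots,s\}$ and its neighbors $\mathcal N(S)=\{s+1,\dots,2s\}$. For

$$
\theta=(\theta_0,\dots,\theta_s)\in\Theta\triangleq[-b,b]\times[-3b,3b]^s,
$$

define $w(\theta)\in W$ as follows. There are no offsets, exactly the agents $1,\dots,2s$ are active, and

$$
c_l=\theta_0+\theta_l,\qquad c_{s+l}=\theta_0-\theta_l,\qquad l=1,\dots,s.
$$

Then $\epsilon=\theta_0$. Let $Z$ be the compact set of pairs $(\zeta,\theta)$ for which $(\zeta,w(\theta))$ is a rest point. Everything heard in $S$ is contained in $Y\triangleq(x_{s+1},\dots,x_{2s})\in\mathbb R^s$. Let $Z(y)$ be the subset of $Z$ on which $Y=y$.

There are $s+1$ parameters but only $s$ such signals. We claim that, as a result, *some coordinate $\theta_l$ takes every value in its interval on a single set $Z(y^*)$.*

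Suppose not. For every $y\in Y(Z)$, choose $\theta^y\in\Theta$ such that $\theta_l\ne\theta^y_l$ on $Z(y)$ for all $l=0,\dots,s$. By compactness, these inequalities persist on $Z(y')$ for all $y'$ in an open neighborhood $O_y$ of $y$. For $h>0$, give the color $l\in\{0,\dots,s\}$ to the closed cubes

$$
h\Big(n+\frac{l}{s+1}\mathbf 1+\Big[\frac1{2s+2},\,1-\frac1{2s+2}\Big]^s\Big),\qquad n\in\mathbb Z^s.
$$

Cubes of the same color are disjoint. Each of the $s$ coordinates of a point excludes at most one of the $s+1$ colors, so the cubes cover $\mathbb R^s$.

Choose $h$ so small that each cube meeting $Y(Z)$ lies in some $O_y$, and select one such $y$ for each cube. On each of these finitely many cubes of color $l$, set $\tau_l=\theta^y_l$. By Tietze's theorem, the functions $\tau_l$ extend to a continuous map $\tau:\mathbb R^s\to\Theta$. Lemma 5 with $g=w(\tau(Y))$ gives a point of $Z$ with $\theta=\tau(Y)$. Its value of $Y$ lies in a cube of some color $l$. For the $y$ selected for that cube, we have $Y\in O_y$ and $\theta_l=\theta_l^y$. This contradiction proves the claim.

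On $Z(y^*)$, (15) gives $|\theta_0-y_1^*|\le E<b$. Hence the coordinate in the claim has $l\ge1$, and $|x_l-y_1^*|\le2E$ on $Z(y^*)$.

Take two points $(\zeta,\theta)$ and $(\zeta',\theta')$ of $Z(y^*)$ with $|x_l-x_l'|\le U$. In the first, replace the state and input of agent $l$ by $\zeta_l'$ and $c_l'$, and add the offset $d_l=x_l-x_l'$. All other agents receive the same signals as before. Agent $l$ receives only components of $y^*$, as it did in the second point. The result is therefore a rest point.

Its average has changed by $(c_l'-c_l)/(2s)$, while $x_{s+1}$ has not changed. By (15), $|c_l-c_l'|\le4sE$, and so

$$
|\theta_l-\theta_l'|\le4sE+2E\le6sE.
$$

The range of $x_l$ on $Z(y^*)$ is covered by $\lceil4E/U\rceil$ intervals of length $U$. This number is at most $5E/U$ by (i). Since $\theta_l$ takes all values in $[-3b,3b]$, we obtain $6b\le(5E/U)(6sE)$, which is (ii).

*Part (iii).* Assume $\bar\xi>0$ and put $n=N-1$. For $\phi\in[-3b/2,3b/2]^n$, set $\phi_0=\phi_N=0$ and $\theta_i=\phi_i-\phi_{i-1}$ for $i=1,\dots,N$. Then $|\theta_i|\le3b$ and $\sum_{i=1}^N\theta_i=0$. The vectors $(\theta_1,\dots,\theta_n)$ fill a set of volume $(3b)^n$.

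For each $\phi$, apply Lemma 5 to the map $g$ that makes all agents active, uses no offsets, and assigns the inputs

$$
c_i=\theta_i+\mathrm{sat}_b\big(\epsilon(w)-x_N\big).
$$

At the resulting rest point, the saturation is inactive by (15). Averaging over $i$ gives $x_N=0$. Hence

$$
c_i=\theta_i+\epsilon,\qquad|\epsilon|\le E,\qquad x\in[-2E,2E]^n\times\{0\}.
$$

Divide $[-2E,2E]^n$ into $\lceil4E/\bar\xi\rceil^n\le(5E/\bar\xi)^n$ cubes of side at most $\bar\xi$, using (i). Suppose that two of these rest points have their vectors $(x_1,\dots,x_n)$ in the same cube. Let each agent take its state and input from either one. Link offsets of size at most $\bar\xi$ can give each agent the signals it received in the rest point it was taken from. Every such mixture is therefore a rest point.

Compare the mixture in which every agent takes the larger of its two inputs with the one in which every agent takes the smaller. Both have $x_N=0$, so both averages lie in $[-E,E]$. Thus $\sum_i|c_i-c_i'|\le2NE$, and

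$$
\sum_{i=1}^n|\theta_i-\theta_i'|\le2NE+2nE\le6nE.
$$

The vectors $(\theta_1,\dots,\theta_n)$ associated with one cube therefore lie in an $\ell_1$ ball of volume $(12nE)^n/n!\le(12\mathrm eE)^n$. Comparing volumes gives $3b\le60\mathrm eE^2/\bar\xi$. Hence $E^2\ge\bar c\,\bar\xi/(80\mathrm e)\ge\bar c\,\bar\xi/225$. ∎

Together, the two theorems answer the question of the introduction.

**Theorem 3.** *Consider the system (2)–(4) under Assumption 1, with $E^*$ taken over admissible controllers. If there is no bottleneck, then*

$$
\max\Big\{\bar\Delta+\bar\xi,\ \tfrac1{15}\sqrt{\bar c\,\bar\xi}\Big\}\le E^*\le\bar\Delta+\kappa\sqrt{\bar c\,\bar\xi}. \tag{16}
$$

*In particular, $E^*=\bar\Delta$ when $\bar\xi=0$. If there is a bottleneck and the smallest one has $s$ nodes, then*

$$
\frac1{\sqrt{20s}}\sqrt{\bar c\,(\bar\Delta+\bar\xi)}\le E^*\le\kappa\sqrt{\bar c\,(\bar\Delta+\bar\xi)}. \tag{17}
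$$

*Proof.* The lower bounds are Theorem 2. For (16), use (11) and $|\Delta_i|\le\bar\Delta$. If $\bar\xi>0$, take $\mu=\mu_0\sqrt{\bar\xi/\bar c}$ and let $\gamma\to\infty$. If $\bar\xi=0$, let $\mu\to0$ and $\gamma\mu\to\infty$.

For (17), let every agent use its own state as $y_{ii}$. The resulting signals are those of a fully monitored network with zero sender offsets and link offsets bounded by $U$. Such a network has no bottleneck. Apply Theorem 1 to it with $\mu=\mu_0\sqrt{U/\bar c}$, and let $\gamma\to\infty$. ∎

The next corollary concerns the placement of monitors.

**Corollary 1.** *In the setting of Theorem 3 with $\bar\xi=0$, the equality $E^*=\bar\Delta$ holds for all $\bar c\ge2\bar\Delta$ if and only if $\mathcal R$ leaves no bottleneck. All inclusion-minimal sets $\mathcal R$ with this property have the same size. On a tree, the only such set is the set of leaves.*

*Proof.* The first claim follows from (16) and (17). The second is trivial if $\mathcal R=\emptyset$ leaves no bottleneck. Otherwise, by Lemma 1, $\mathcal R$ leaves no bottleneck exactly when $|\mathcal N(S)|>|S|$ for every nonempty $S\subseteq\mathcal V\setminus\mathcal R$. The sets $\mathcal V\setminus\mathcal R$ with this property form a matroid, namely Lorea's hypergraphic matroid of the family $(\mathcal N_i)$ [21]. The minimal sets $\mathcal R$ are the complements of its bases, and so have equal size.

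An unmonitored leaf is a bottleneck. In a tree, a nonempty independent set $S$ of non-leaves has at least $2|S|$ incident edges. They form a forest on $|S|+|\mathcal N(S)|$ nodes, so $|\mathcal N(S)|>|S|$. ∎

**Remark 3.** The proof of Theorem 2 uses accuracy only through (15), so the errors it finds occur for constant inputs, roles, and offsets. If the closed loop has a globally attractive equilibrium for each constant signal, these errors occur from every initial condition. For other admissible controllers, the inaccurate rest point may be unstable, and the theorem concerns the worst initial condition.

Time-varying feedback can overcome structural obstructions in decentralized control [22]. It does so here as well, by ordinary synchronous demodulation.

**Proposition 1.** *Under Assumption 1, if the agents share a clock, time-periodic controllers achieve arbitrarily small worst-case ultimate error on every connected undirected graph.*

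*Proof.* Write $x_i=(1+\eta\sin\omega t)z_i$ with $0<\eta<1$, and choose $u_i$ so that

$$
\dot z_i=-\gamma\Big[\sum_{j\in\mathcal N_i}\Big(z_i-\frac2\eta y_{ij}\sin\omega t\Big)+\mu k_i(z_i-c_i)\Big],\qquad0<\mu\le\tfrac12.
$$

Substituting (4) gives

$$
\dot z=-\gamma(\mathcal L+\mu K)z+\gamma\mu Kc+\dot\Phi z+\psi\sin\omega t,\qquad
\Phi\triangleq-\frac\gamma\omega\Big(\frac2\eta\cos\omega t+\frac12\sin2\omega t\Big)\mathcal A,
$$

where $\psi_i=(2\gamma/\eta)\sum_{j\in\mathcal N_i}(\Delta_j+\xi_{ij})$ is bounded and Lipschitz. For fixed $\eta,\mu,\gamma$ and large $\omega$, the variable $\delta=(\mathrm I-\Phi)z+\omega^{-1}\psi\cos\omega t-\epsilon\mathbf 1$ satisfies

$$
\dot\delta=-\gamma(\mathcal L+\mu K)\delta+\gamma\mu K(c-\epsilon\mathbf 1)-\dot\epsilon\mathbf 1+O\big((1+\|\delta\|)/\omega\big).
$$

Since $K(c-\epsilon\mathbf 1)$ is orthogonal to $\mathbf 1$, we have $\mu\delta^{\mathrm T}K(c-\epsilon\mathbf 1)\le\frac12\delta^{\mathrm T}\mathcal L\delta+\kappa\mu^2\bar c^2$. By connectedness and the compactness of $W$, we also have $\frac12\mathcal L+\mu K\succeq\mu(\mathcal L+K)\succeq(\mu/\kappa)\mathrm I$. Differentiating $\|\delta\|^2$ now gives

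$$
\limsup_{t\to\infty}\|\delta\|\le\kappa\Big(\sqrt\mu\,\bar c+\frac{\nu(1+\bar c)}{\gamma\mu}\Big)+O(1/\omega).
$$

Finally, $z-\epsilon\mathbf 1=\delta+O((1+\|\delta\|)/\omega)$ and $|x_i-z_i|\le\eta|z_i|$. Choose $\mu$ and $\eta$ small, then $\gamma$ large, and then $\omega$ large. ∎

## V. Illustrative Numerical Example

Consider unmonitored agents on a ring, with $\bar\xi=0$ and transmitted signals $\tilde x_j=x_j+\Delta_j$. The choices $(Mx)_i=x_{i+1}-x_{i-1}$, $\pi(i)=i+1$, $\beta=2$, $\sigma=1$, and $\Gamma=\mathrm I$ give

$$
\begin{aligned}
u_i&=-ax_i-\gamma\big(2x_i+\tilde x_{i+1}-\tilde x_{i-1}+p_i\big),\\
\dot p_i&=\gamma\big(\tilde x_{i+1}-\tilde x_{i-1}+\mu k_i(\tilde x_{i+1}-c_i)\big).
\end{aligned} \tag{18}
$$

For each $N$th root of unity $\varsigma$, the characteristic polynomial of $A_0$ has the factor

$$
\lambda^2+(2+\varsigma-\varsigma^{-1})\lambda+\varsigma-\varsigma^{-1}=(\lambda+1-\varsigma^{-1})(\lambda+1+\varsigma).
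$$

For odd $N$, zero is a simple eigenvalue and all others have negative real parts. The proof of Theorem 1 therefore applies to (18). For even $N$, the root $\varsigma=-1$ contributes a second zero eigenvalue. In that case the two sets of alternate nodes are the only bottlenecks, and (17) shows that no admissible controller avoids the square-root law.

Let $\bar c=10$ and $\bar\Delta=10^{-4}$. The following values are evaluations of Theorem 3, not simulation results.

| Network | Size of smallest bottleneck | $E^*/\bar\Delta$ |
|---|---|---|
| Ring of 25 agents | none | $1$ |
| Ring of 24 agents | $12$ | more than $20$ |
| Ring of 24, two adjacent agents monitored | none | $1$ |
| Ring of 25 with one added leaf | $1$ | more than $70$ |
| The same, with the leaf monitored | none | $1$ |

For comparison, take the filter of Remark 1 on the ring of 25 agents, with the values $\alpha_0=20$, $\sigma_0=0.0045$, and $\beta_0=0.001$ used for position estimation in [5]. Let a single agent be active with weight one and input zero, and let all offsets equal $\bar\Delta$. By (5), some agent has an equilibrium error greater than $590\bar\Delta$. Using the same signals, (18) can be tuned to keep the ultimate error arbitrarily close to $\bar\Delta$.

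## VI. Conclusion

We determined the best accuracy of active-passive networks that exchange only uncertain states, within the class of finite-dimensional, time-invariant controllers with a global ultimate bound. With sender offsets alone, the optimal error equals the offset bound when the graph has no bottleneck. Otherwise it has the order of the geometric mean of the offset and input bounds, and neither nonlinearity nor adaptation improves this order. Link-dependent offsets impose a square-root term on every graph.

The upper bounds use gains designed for the given graph, and we have not determined the optimal graph-dependent constants in the square-root terms. The lower bounds use the freedom of any agent to become active. The best accuracy when some agents are known to be permanently passive remains open.
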